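# CONVERSE THEOREMS FOR RESTRICTIVE METRIC REGULARITY AND GENERALIZED DIFFERENTIAL CALCULUS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Mordukhovich and Wang computed limiting normals to inverse images under two assumptions: restrictive metric regularity of the mapping and weak* extensibility of the range of its derivative. We show that their formula forces both. For a mapping between arbitrary Banach spaces with a nonzero strict derivative at a point, the formula holds at that point for all closed sets if and only if the two assumptions are satisfied. We then study their chain rule for normal second-order subdifferentials. It is an equality for all inner mappings whose surjective derivative has a separable kernel if and only if the domain space contains no copy of $\ell^1$. For a linear surjection, equality for all lower semicontinuous functions with additional Hilbert space variables is equivalent to weak* extensibility of the range of the adjoint. It follows that equality can fail on a nonseparable Asplund space.

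2020 Mathematics Subject Classification: 49J52, 49J53, 58C20, 46B20.

## 1. Introduction and preliminaries

Exact chain rules of variational analysis are usually proved for inner mappings with surjective derivatives. By the Lyusternik–Graves theorem, such mappings are metrically regular; see [7, 12]. Mordukhovich and Wang [14] replaced surjectivity by the following two conditions.

A mapping $f:X\to Y$ between Banach spaces is *restrictively metrically regular* (RMR) around $\bar x$ if, for some $\mu>0$,
$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|y-f(x)\|$$
whenever $x$ is near $\bar x$ and $y\in f(X)$ is near $f(\bar x)$. A closed subspace $L\subset Y$ is *$w^*$-extensible* if every weak* null sequence in $L^*$ has a subsequence that extends, term by term, to a weak* null sequence in $Y^*$.

Let $f$ be strictly differentiable at $\bar x$ and RMR around $\bar x$. Then $\nabla f(\bar x)(X)$ is closed. If it is also $w^*$-extensible, then
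$$N(\bar x;f^{-1}(\Omega))=\nabla f(\bar x)^*N(f(\bar x);\Omega\cap f(X)),\tag{1.1}$$
$$\partial(\varphi\circ f)(\bar x)=\nabla f(\bar x)^*\partial(\varphi+\delta_{f(X)})(f(\bar x))\tag{1.2}$$
for every set $\Omega\ni f(\bar x)$ and every function $\varphi$ finite at $f(\bar x)$ [14, Theorems 2.2 and 3.8, Corollary 3.11]. Here $N$ is the limiting normal cone, $\partial$ is the limiting subdifferential, and $\delta_E$ is the indicator function of $E$.

We ask *which mappings obey this calculus*. Formula (1.1) concerns a single point, and it sees nearby normals only through sequential weak* limits. Such limits can vanish or fail to exist, and outside Asplund spaces a closed set can have very few normals. One might therefore expect (1.1) to be much weaker than a uniform metric estimate. We prove that, when $\nabla f(\bar x)\ne0$, the two assumptions of [14] are necessary.

Questions of this type go back to the characterization of the weakest constraint qualification by Gould and Tolle [5]. Weak* extensibility has been studied as a property of Banach spaces in [2, 11, 16], and we use a sufficient condition from [11]. Strict inclusion in a second-order chain rule is known in finite dimensions when the derivative is not surjective [13, Example 3.5]. To our knowledge, neither a converse of (1.1) nor the failure of second-order equality under surjectivity has been established before.

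Section 2 contains the main construction. It derives a local form of RMR from the inclusion "$\subset$" in (1.1), for mappings with nonzero derivative. Section 3 derives $w^*$-extensibility and completes the characterization (Theorem 3.2).

Section 4 treats the normal second-order chain rule of [14]. For inner derivatives with separable kernels, its exactness characterizes the spaces not containing $\ell^1$ (Theorem 4.1). Section 5 shows that the extensibility assumption in this rule is necessary for a given linear surjection once Hilbert space variables are admitted (Theorem 5.2). This leads to a counterexample on an Asplund space.

All spaces are real Banach spaces, and $\mathbb B$ is the closed unit ball. For $x\in\Omega$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\ \Big|\ \limsup_{\Omega\ni x'\to x}\frac{x^*(x'-x)}{\|x'-x\|}\le\varepsilon\Big\}.$$
The cone $N(\bar x;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\Omega\ni x_k\to\bar x$ and $\varepsilon_k\to0$. Such sequences are bounded. A functional $x^*$ is an $\varepsilon$-subgradient of $\varphi$ at $x$ if
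$$\liminf_{x'\to x}\frac{\varphi(x')-\varphi(x)-x^*(x'-x)}{\|x'-x\|}\ge-\varepsilon .$$
The set $\partial\varphi(\bar x)$ consists of the weak* limits of sequences of $\varepsilon_k$-subgradients at points $x_k\to\bar x$ with $\varphi(x_k)\to\varphi(\bar x)$ and $\varepsilon_k\to0$. This agrees with the epigraphical definition in [14], and for convex functions it gives the usual subdifferential; see [12, Section 1.3].

We also use the following direct consequence of the definitions (cf. [14, Theorem 3.1]). If $A$ is a bounded linear operator and $f-A$ is $r$-Lipschitz near $x$, then
$$y^*\in\widehat N_\varepsilon(f(x);\Omega\cap f(X))\ \Longrightarrow\ A^*y^*\in\widehat N_{\varepsilon(\|A\|+r)+r\|y^*\|}(x;f^{-1}(\Omega)).\tag{1.3}$$

## 2. Necessity of restrictive metric regularity

In Sections 2 and 3, $f:X\to Y$ is strictly differentiable at $\bar x$ and $A:=\nabla f(\bar x)\ne0$. We normalize $\bar x=0$, $f(0)=0$, and write $L:=A(X)$, $M:=f(X)$. Let $r(\rho)$ be the Lipschitz constant of $f-A$ on $\rho\mathbb B$, so that $r(\rho)\to0$ as $\rho\downarrow0$. Fix $u\in X$, $e:=Au$, and $a\in Y^*$ with
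$$\|e\|=\|a\|=a(e)=1.$$

When $L$ is closed, fix $\kappa\ge1$ such that every $l\in L$ has an $A$-preimage of norm at most $\kappa\|l\|$. Let $q:Y\to Y/L$ be the quotient mapping and put $h:=q\circ f$. Since $qA=0$, the mapping $h$ is $r(\rho)$-Lipschitz on $\rho\mathbb B$.

The first lemma is the Lyusternik–Graves iteration of [14, Theorem 2.4], with a stopping rule in place of a projection.

**LEMMA 2.1.** *Let $L$ be closed, let $r(\rho)\le1/(8\kappa)$, and let $\|x\|+4\kappa\|y-f(x)\|\le\rho$. Then there is $x'\in X$ with*
$$\|x'-x\|\le4\kappa\|y-f(x)\|,\qquad\|y-f(x')\|\le4\|q(y-f(x'))\|.$$

**PROOF.** Put $x_0:=x$ and $w_i:=y-f(x_i)$. Stop if $\|w_i\|\le4\|qw_i\|$. Otherwise choose $\xi$ with $\|w_i-A\xi\|\le\|w_i\|/4$ and $\|\xi\|\le2\kappa\|w_i\|$, and set $x_{i+1}:=x_i+\xi$. By induction, the iterates stay within $4\kappa\|w_0\|$ of $x$ and $\|w_{i+1}\|\le\|w_i\|/2$. If the process does not stop, they converge to a solution of $f(x')=y$. □

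Our aim is to obtain, for some $\rho>0$, the estimate
$$\|h(x)-h(x')\|\le\tfrac18\|f(x)-f(x')\|\qquad\forall x,x'\in\rho\mathbb B.\tag{2.1}$$
If it fails on every ball, we construct a set in which one can always move approximately in the direction $e$, although at some points of its inverse image such progress is very slow.

For $E\subset Y$, put
$$\lambda(y;E):=\limsup_{s\downarrow0}s^{-1}\operatorname{dist}(y+se;E).$$
Testing an $\varepsilon$-normal on points of $E$ almost nearest to $y+se$ gives
$$y^*(e)\le\varepsilon+(\varepsilon+\|y^*\|)\lambda(y;E)\qquad\forall y\in E,\ y^*\in\widehat N_\varepsilon(y;E).\tag{2.2}$$
Fix $\tau>0$ with $\|u\|\,r(2\tau\|u\|)\le1/4$, and consider the compact curve $\Gamma:=\{f(su)\mid|s|\le\tau\}$. Note that
$$\|f(su)-f(s'u)\|\ge\tfrac12|s-s'|\qquad\forall s,s'\in[-\tau,\tau].\tag{2.3}$$

**LEMMA 2.2.** *Suppose that $L$ is closed and that (2.1) holds for no $\rho>0$. Let $\alpha>0$ be sufficiently small. After possibly replacing $(u,e,a)$ by $(-u,-e,-a)$, there are a closed set $S\subset Y$ and a point $z\in f^{-1}(S)$ such that*

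(a) *$\|z\|\le\alpha$, $f(z)\notin\Gamma$, $0\notin S$, and $S\subset\Gamma+\alpha\mathbb B$;*

(b) *$A^*a\in\widehat N_{5\alpha}(z;f^{-1}(S))$;*

(c) *$\lambda(y;S\cap M)\le\theta(3\|y\|)$ for all $y\in S$ with $\|y\|<\tau/3$, where*
$$\theta(s):=25\alpha+\|u\|\,r(\alpha+s\|u\|).$$

**PROOF.** The constants in $O(\cdot)$ depend only on $\kappa$, $\|A\|$, and $\|u\|$. Choose $\delta\in(0,\alpha^2)$ with $r(\sqrt\delta)\le\alpha^3$. For small $\alpha$, all points of norm $O(\delta)$ that occur below lie in $\sqrt\delta\,\mathbb B$, where $f-A$ and $h$ are $\alpha^3$-Lipschitz.

*Step 1: an almost extremal pair.* Define
$$D(x,x'):=\|h(x)-h(x')\|-\alpha^2\|f(x)-f(x')\|,$$
$$m(x,x'):=\delta-\max\{\|x\|,\|x'\|\}-\|x-x'\|.$$
On the open set of pairs with $x\ne x'$ and $m>0$, the function $mD/\|x-x'\|$ is continuous and bounded above. Its supremum is positive, because (2.1) fails on $(\delta/4)\mathbb B$. Choose a pair $(x_0,x_1)$ at which it exceeds half of its supremum. Since $a\circ f$ increases strictly in the direction $u$ near these points, a small perturbation ensures that $a(f(x_i))\ne0$ for $i=0,1$. Put
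$$\ell:=\|x_1-x_0\|,\qquad b:=\|f(x_1)-f(x_0)\|,\qquad d:=D(x_0,x_1)>0,$$
$$t:=d/\alpha,\qquad R:=d/\alpha^2.$$
Then $\ell<\delta$ and
$$d+\alpha^2b=\|h(x_1)-h(x_0)\|\le\alpha^3\ell.\tag{2.4}$$
In particular, $b\le\alpha\ell$, $t\le\alpha^2\ell$, and $R\le\alpha\ell$.

Suppose that $x,x'$ lie within $\ell/2$ of the segment $[x_0,x_1]$ and that $\|x-x'\|\le\ell/2$. Then $m(x,x')\ge m(x_0,x_1)$, so the choice of the pair gives
$$\|h(x)-h(x')\|\le\frac{2d}{\ell}\|x-x'\|+\alpha^2\|f(x)-f(x')\|.\tag{2.5}$$

At least one of the two sets $f(x_i+R\mathbb B)$ misses $\Gamma$. Otherwise $f(x_i')=f(s_iu)$ with $\|x_i'-x_i\|\le R$ and $|s_i|\le\tau$ for $i=0,1$. By (2.3), $|s_i|=O(\delta)$ and $|s_1-s_0|=O(b+R)$. Hence
$$\|h(x_1)-h(x_0)\|\le2\alpha^3R+\alpha^3\|u\|\,|s_1-s_0|=O(\alpha^3b+\alpha d),$$
which contradicts (2.4) for small $\alpha$. After interchanging $x_0,x_1$ and changing the signs of $u,e,a$ if necessary, we have
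$$f(x_0+R\mathbb B)\cap\Gamma=\emptyset,\qquad a(y_0)>0,\quad\text{where }y_0:=f(x_0).\tag{2.6}$$

*Step 2: small steps.* Since $\|A(x_1-x_0)\|\le2\alpha\ell$, there is $k\in\ker A$ with $\|k-(x_1-x_0)\|=O(\alpha\ell)$. Put $p:=u+k/t$. Then $Ap=e$ and $\|p\|\le2\ell/t$.

We claim that for each $x$ within $\ell/4$ of $[x_0,x_1]$ and each $s\in(0,t/12]$, there is $x'$ with
$$\|x'-x-sp\|\le\alpha\ell s/t,\qquad\|f(x')-f(x)-se\|\le25\alpha s.\tag{2.7}$$
Apply Lemma 2.1 to the point $x+sp$ and the target $f(x)+se$. The initial residual is at most $2\alpha^3\ell s/t$. This gives the first inequality, and also $\|x'-x\|\le3\ell s/t\le\ell/4$. For $w:=f(x')-f(x)-se$, the lemma and (2.5) yield
$$\|w\|\le4\|h(x')-h(x)\|\le24\alpha s+4\alpha^2(s+\|w\|).$$
The second inequality follows for small $\alpha$.

*Step 3: the set $S$.* For $0\le s\le t$, put
$$P_s:=\{x\mid\|x-x_0-sp\|\le\alpha\ell s/t,\ \|f(x)-y_0-se\|\le25\alpha s\}.$$
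For $t<s\le\tau$, put $P_s:=P_t+(s-t)u$. Define
$$S:=\operatorname{cl}\bigcup_{0\le s\le\tau}f(P_s).$$
If $s\le t$, then $P_s$ lies within $O(\alpha\ell)$ of $x_0+(s/t)(x_1-x_0)$. Consequently $\|x-su\|=O(\delta)$ for all $s\le\tau$ and $x\in P_s$. Thus $P_s\subset(\alpha+s\|u\|)\mathbb B$ and $S\subset\Gamma+\alpha\mathbb B$.

For small $\alpha$ we have $\theta(\tau)\le1/2$. Every $x\in P_s$ satisfies $\|f(x)-y_0-se\|\le s\theta(s)$, and so
$$s/2\le a(f(x)-y_0)\le\|f(x)-y_0\|\le2s.\tag{2.8}$$
It follows that $a\ge a(y_0)>0$ on $S$. Hence $0\notin S$.

Let $x\in P_s$, $0<s'\le t/12$, and $s+s'\le\tau$. Use (2.7) while the parameter is below $t$, and translation along $u$ afterwards. This produces $x'\in P_{s+s'}$ with
$$\|f(x')-f(x)-s'e\|\le s'\theta(s+s').\tag{2.9}$$
Now let $y\in S$ with $\|y\|<\tau/3$, and write $y=\lim f(\xi_j)$ with $\xi_j\in P_{s_j}$. By (2.6) and (2.8), $\limsup s_j\le2\|y\|$. For $0<s'<\min\{t/12,\|y\|\}$, estimate (2.9) gives in the limit
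$$\operatorname{dist}(y+s'e;S\cap M)\le s'\theta(3\|y\|).$$
This proves (c).

*Step 4: the point $z$.* If $x\in P_t$, then $\|x-x_1\|=O(\alpha\ell)$ and $\|f(x)-f(x_1)\|\le b+2t$. By (2.5),
$$\|h(x)-h(x_1)\|\le\alpha^2b+O(\alpha d),$$
and (2.4) gives $\|h(x)-h(x_0)\|\ge d-O(\alpha d)$. A translation of length $O(R)$ changes $h$ by $O(\alpha^3R)=O(\alpha d)$. Therefore
$$\|h(x)-h(x_0)\|\ge d/2\quad\text{if }x\in P_s,\ \ t\le s\le2(\|A\|+2)R.\tag{2.10}$$

Consider the closed set $Q:=f^{-1}(S)\cap(x_0+R\mathbb B)$, which contains $x_0$. Let $x\in Q$, and write $f(x)=\lim f(\xi_j)$ with $\xi_j\in P_{s_j}$. Since $\|f(x)-y_0\|\le(\|A\|+1)R$, (2.8) gives $s_j\le2(\|A\|+2)R$ for large $j$. Moreover,
$$\lim\|h(\xi_j)-h(x_0)\|=\|h(x)-h(x_0)\|\le\alpha^3R=\alpha d.$$
By (2.10), $s_j<t$ for large $j$. Using (2.8) again, we conclude that
$$\sup_Q\,a\circ f\le a(f(x_0))+2t.$$
Ekeland's variational principle [3] provides $z\in Q$ with $\|z-x_0\|\le R/2$ and
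$$a(f(x))-a(f(z))\le\frac{4t}{R}\|x-z\|=4\alpha\|x-z\|\qquad\forall x\in Q.$$
Since $z$ is interior to $x_0+R\mathbb B$ and $f-A$ is $\alpha^3$-Lipschitz there, (b) follows. Finally, $\|z\|\le2\delta\le\alpha$, and $f(z)\notin\Gamma$ by (2.6). □

**THEOREM 2.3.** *Let $f$ be strictly differentiable at $\bar x$ with $A=\nabla f(\bar x)\ne0$. Suppose that*
$$N(\bar x;f^{-1}(\Omega))\subset A^*N(f(\bar x);\Omega\cap f(X))\tag{2.11}$$
*for every closed set $\Omega\ni f(\bar x)$. Then $A(X)$ is closed. Moreover, there are a ball $U$ centered at $\bar x$ and $\mu>0$ such that*
$$\operatorname{dist}(x;U\cap f^{-1}(y))\le\mu\|y-f(x)\|\tag{2.12}$$
*for all $x$ near $\bar x$ and all $y\in\operatorname{cl}f(U)$ near $f(\bar x)$.*

**PROOF.** On $f^{-1}(0)$ we have $Ax=o(\|x\|)$. Together with (2.11) for $\Omega=\{0\}$, this gives
$$A^*(Y^*)\subset\widehat N_0(0;f^{-1}(0))\subset N(0;f^{-1}(0))\subset A^*(Y^*).$$
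The second set is norm closed. By the closed range theorem, $L$ is closed.

Suppose that (2.1) holds for no $\rho$. Apply Lemma 2.2 with $\alpha_n\downarrow0$ to obtain sets $S_n$ and points $z_n$. Passing to a subsequence, we may use the same signs of $u,e,a$ for all $n$. By (a), a further subsequence satisfies
$$S_j\subset\Gamma+\tfrac12\operatorname{dist}(f(z_n);\Gamma)\,\mathbb B,\qquad f(z_j)\notin S_n\qquad(j>n).$$
The set $\Omega:=\Gamma\cup\bigcup_nS_n$ is closed and coincides with $S_n$ near $f(z_n)$. Hence (b) gives $A^*a\in N(0;f^{-1}(\Omega))$.

On the other hand, $\lambda(y;\Omega\cap M)\to0$ as $y\to0$ in $\Omega$. For $y\in\Gamma$, this follows from (2.3) and strict differentiability. For $y\in S_n$, it follows from (c), since $y\to0$ forces $n\to\infty$. By (2.2), every $y^*\in N(0;\Omega\cap M)$ satisfies $(A^*y^*)(u)=y^*(e)\le0$. Since $(A^*a)(u)=1$, this contradicts (2.11).

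Thus (2.1) holds on a ball $U=\rho\mathbb B$, and we may assume that $r(\rho)\le1/(8\kappa)$. Let $x$ and $y\in\operatorname{cl}f(U)$ be near the respective origins, and take $x'\in U$ from Lemma 2.1. Passing to the closure in (2.1) gives $\|q(y-f(x'))\|\le\|y-f(x')\|/8$. The second estimate of the lemma then forces $f(x')=y$. This proves (2.12) with $\mu=4\kappa$. □

## 3. First-order calculus

The same inclusion also forces the second assumption of [14].

**THEOREM 3.1.** *Under the assumptions of Theorem 2.3, the subspace $A(X)$ is $w^*$-extensible in $Y$.*

**PROOF.** Suppose that $(v_j)\subset L^*$ is weak* null and that no subsequence has weak* null extensions. By the Hahn–Banach theorem, this property is preserved by norm null perturbations. Replacing $v_j$ by $v_j-v_j(e)a|_L$, we may assume that $v_j(e)=0$.

No subsequence is norm null, so each finite-dimensional subspace of $L^*$ contains $v_j$ for only finitely many $j$. We can therefore pass to a subsequence and find $l_j\in L$ with
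$$v_j(l_j)=1,\qquad v_i(l_j)\le1/2\quad(i\ne j).$$
Indeed, choose each new $v_j$ outside the span of its predecessors and small on the vectors already chosen, and then take $l_j$ in the kernels of the predecessors. Adding a multiple of $e$, we also arrange that $a(l_j)=1$.

Let $c_j\in Y^*$ be a norm-preserving extension of $v_j$, and put $b_j:=a-c_j$. Then $B:=\sup\|b_j\|<\infty$ and
$$b_j(e)=1,\qquad b_j(l_j)=0,\qquad b_i(l_j)\ge1/2\quad(i\ne j).$$
With $U$ from Theorem 2.3, define the closed set
$$\Omega:=\{y\in\operatorname{cl}f(U)\mid\inf_jb_j(y)\le0\}.$$

Fix $j$ and $\xi_j\in A^{-1}(l_j)$. For small $s>0$, the intermediate value theorem gives $s'=o(s)$ such that $x:=s\xi_j+s'u$ satisfies $b_j(f(x))=0$. At the same time, $\inf_{i\ne j}b_i(f(x))\ge s/2-o(s)>0$. Near $x$, the set $f^{-1}(\Omega)$ is thus described by the single inequality $b_j\circ f\le0$. Hence $A^*b_j$ is a $Br(2\|x\|)$-normal to it at $x$. Choosing $\|x\|\le1/j$ and letting $j\to\infty$, we obtain $A^*a\in N(0;f^{-1}(\Omega))$.

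By (2.11), there is $y^*\in N(0;\Omega\cap M)$ with $y^*|_L=a|_L$. By (2.12), it is the weak* limit of functionals $y_k^*\in\widehat N_{\varepsilon_k}(f(x_k);\Omega\cap M)$ with $x_k\to0$ and $\varepsilon_k\to0$. Put $C:=1+(B\|A\|+1)\|u\|$. By (1.3), there are $\eta_k\to0$ and $s_k\downarrow0$ such that
$$y_k^*(A(x-x_k))\le\eta_k\|x-x_k\|\qquad\forall x\in f^{-1}(\Omega)\cap(x_k+Cs_k\mathbb B).\tag{3.1}$$
Choose $j_k$ with $b_{j_k}(f(x_k))\le s_k/k$, and put $\theta_k:=1/k+BC\,r(\|x_k\|+Cs_k)$. Then $\theta_k\to0$. For large $k$ and every $\xi\in\mathbb B$, the point
$$x:=x_k+s_k\big(\xi-(b_{j_k}(A\xi)+\theta_k)u\big)$$
belongs to $U\cap(x_k+Cs_k\mathbb B)$ and satisfies $b_{j_k}(f(x))\le0$. Thus (3.1) gives
$$y_k^*(A\xi)-y_k^*(e)\big(b_{j_k}(A\xi)+\theta_k\big)\le C\eta_k\qquad\forall\xi\in\mathbb B.$$
Since $y_k^*(e)\to1$, we get $\|A^*(y_k^*-b_{j_k})\|\to0$. Consequently,
$$\|v_{j_k}-(y^*-y_k^*)|_L\|=\|(y_k^*-b_{j_k})|_L\|\to0.$$
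The sequence $y^*-y_k^*$ is weak* null, so a norm null correction of it extends $(v_{j_k})$. All $v_j$ are nonzero, and hence $j_k\to\infty$. This contradicts the choice of $(v_j)$. □

We can now describe the mappings that obey the first-order calculus.

**THEOREM 3.2.** *Let $f:X\to Y$ be a mapping between Banach spaces that is strictly differentiable at $\bar x$ with $\nabla f(\bar x)\ne0$. The following are equivalent:*

(a) *$f$ is RMR around $\bar x$, and $\nabla f(\bar x)(X)$ is closed and $w^*$-extensible in $Y$;*

(b) *(1.1) holds for every set $\Omega\ni f(\bar x)$;*

(c) *(1.2) holds for every lower semicontinuous function $\varphi$ finite at $f(\bar x)$;*

(d) *(1.1) holds for every closed set $\Omega\ni f(\bar x)$.*

**PROOF.** That (a) implies (b) and (c) is the result of [14] recalled in Section 1. Clearly (b) implies (d), and so does (c), by taking $\varphi=\delta_\Omega$.

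Assume (d). By Theorems 2.3 and 3.1, it suffices to show that all points of $M$ near $0$ belong to $\operatorname{cl}f(U)$. Otherwise there are $y_n\in M\setminus\operatorname{cl}f(U)$ with $y_n\to0$. The set
$$\Omega:=\operatorname{cl}f(U)\cup\{y_n\mid n\in\mathbb N\}$$
is closed, and each $y_n$ is isolated in it. Thus $N(0;\Omega\cap M)=Y^*$. Since $f^{-1}(\Omega)\supset U$, formula (1.1) gives $\{0\}=A^*(Y^*)$, contrary to $A\ne0$. □

**COROLLARY 3.3.** *Let $f$ be as in Theorem 3.2.*

(i) *If $Y$ is separable or Asplund, then $f$ is RMR around $\bar x$ if and only if (1.1) holds for all closed sets $\Omega\ni f(\bar x)$.*

(ii) *If $X$ and $Y$ are Euclidean, $f$ is $C^1$, and (2.11) holds for all closed sets $\Omega\ni f(\bar x)$, then $\nabla f$ has constant rank near $\bar x$.*

**PROOF.** In (i), the dual ball of $Y$ is weak* sequentially compact, so every closed subspace is $w^*$-extensible [14, Proposition 3.5]. In (ii), the proof of Theorem 2.3 gives (2.1). Differentiating it shows that, for $x$ near $\bar x$, the range of $\nabla f(x)$ meets the orthogonal complement of $L$ only at $0$. Hence the rank is at most $\dim L$. Lower semicontinuity of the rank gives equality. □

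**REMARK 3.4.** The assumption $\nabla f(\bar x)\ne0$ cannot be omitted from Theorem 3.2. For $f(x)=\max\{|x|-1,0\}$ on $\mathbb R$ and $\bar x=0$, both sides of (1.1) always equal $\{0\}$, but $f$ is not RMR around $0$.

## 4. Second-order calculus

For $\varphi$ on $Z$ and $\bar v\in\partial\varphi(\bar z)$, the normal second-order subdifferential is
$$\partial_N^2\varphi(\bar z,\bar v)(w):=\{z^*\mid(z^*,-w)\in N((\bar z,\bar v);\operatorname{gph}\partial\varphi)\},\qquad w\in Z^{**}.$$
Call $g:X\to Z$ *admissible at* $\bar x$ if it is $C^1$ near $\bar x$, the mapping $\nabla g$ is strictly differentiable at $\bar x$, and $A:=\nabla g(\bar x)$ is surjective. By [14, Theorem 4.2], one then has
$$\partial_N^2(\varphi\circ g)(\bar x,A^*\bar v)(w)\subset\nabla^2(\bar v\circ g)(\bar x)^*w+A^*\partial_N^2\varphi(g(\bar x),\bar v)(A^{**}w)\tag{4.1}$$
for all $\bar v\in\partial\varphi(g(\bar x))$ and $w\in X^{**}$. Equality holds if $A^*(Z^*)$ is $w^*$-extensible in $X^*$. We say that (4.1) is *exact* if equality holds for all such $\bar v$ and $w$.

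In the next theorem, (a)$\Rightarrow$(b) is a combination of known results, and the new part is the converse. The role of $\ell^1$ resembles its role in Lohman's theorem on lifting weakly Cauchy sequences [10].

**THEOREM 4.1.** *For a Banach space $X$, the following are equivalent:*

(a) *$X$ contains no isomorphic copy of $\ell^1$;*

(b) *(4.1) is exact for every $\varphi$ whenever $g:X\to Z$ is admissible at $\bar x$ and $\ker\nabla g(\bar x)$ is separable;*

(c) *(4.1) is exact for every proper lower semicontinuous convex $\varphi$ whenever $g:X\to Z$ is a bounded linear surjection with separable kernel.*

**PROOF.** Assume (a) and put $K:=\ker A$. Then $A^*(Z^*)=K^\perp$ and $X^*/K^\perp=K^*$. Since $K$ is separable and does not contain $\ell^1$, the ball of $K^{**}$ is a pointwise compact set of Baire class one functions on the compact metrizable ball of $K^*$ [15]. By Bourgain's theorem [1], every nonempty closed subset of such a set has a relative $G_\delta$ point.

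By [11, Theorem 1.2(i)], a subspace is $w^*$-extensible whenever every nonempty weak* closed subset of the dual ball of the quotient has a relative $G_\delta$ point. Thus $K^\perp$ is $w^*$-extensible, and (b) follows. Clearly (b) implies (c).

Suppose now that $X_0\subset X$ is isomorphic to $\ell^1$. Take a bounded linear surjection of $X_0$ onto $\ell^2$. It is 2-summing by Grothendieck's theorem, and hence it extends to a bounded operator $T:X\to\ell^2$; see [17, Chapters 1 and 4]. Let $g$ be the quotient mapping of $X$ onto $Z:=X/(X_0\cap\ker T)$, and write $T=Pg$. The operator $P$ maps the closed subspace $W:=g(X_0)$ isomorphically onto $\ell^2$. Let $J:\ell^2\to W$ be the inverse.

Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$, and put
$$n_k:=e_0+e_k,\qquad C:=\{\xi\mid\langle\xi,n_k\rangle\le0\ \ \forall k\ge1\},\qquad\psi:=\tfrac12\operatorname{dist}^2(\cdot;C).$$
The function $\psi$ is convex with a 1-Lipschitz gradient. Define $\varphi:=\psi\circ P+\delta_W$. Then $\varphi\circ g=\psi\circ T+\delta_{X_0}$, and
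$$\partial\varphi(z)=P^*\nabla\psi(Pz)+W^\perp\quad(z\in W),$$
$$\partial(\varphi\circ g)(x)=T^*\nabla\psi(Tx)+X_0^\perp\quad(x\in X_0).$$

For $\xi$ near $\xi_k:=(2e_k-e_0)/k$, the projection of $\xi$ onto the half-space $\{\langle\cdot,n_k\rangle\le0\}$ satisfies all the other constraints of $C$. Hence $\nabla\psi(\xi)=\frac12\langle\xi,n_k\rangle n_k$ there. It follows that the functional $(P^*n_k,-2Je_k)$ vanishes on $\operatorname{gph}\partial\varphi$ near $(J\xi_k,P^*\nabla\psi(\xi_k))$. These points tend to $(0,0)$, and $e_k\to0$ weakly. Therefore $P^*e_0\in\partial_N^2\varphi(0,0)(0)$. For $\bar x=0$, $\bar v=0$, and $w=0$, the right side of (4.1) thus contains $T^*e_0\notin X_0^\perp$.

We show that the left side lies in $X_0^\perp$. Let $(x_k^*,-w_k)$ be $\varepsilon_k$-normals to $\operatorname{gph}\partial(\varphi\circ g)$ at $(x_k,v_k)$, where $\varepsilon_k\to0$ and $w_k\to0$ weak* in $X^{**}$. The graph is invariant under translations by $\{0\}\times X_0^\perp$. Hence $\|w_k|_{X_0^\perp}\|\to0$, and $(w_k)$ is a norm null perturbation of a weak* null sequence in $X_0^{**}$.

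Weak* null sequences in $(\ell^\infty)^*$ are weakly null, and this space has the Dunford–Pettis property [6]. Since $T^{**}$ takes values in a reflexive space, we obtain $\|T^{**}w_k\|\to0$. Now test the normals on the graph points
$$\big(x_k+\xi,\ v_k+T^*[\nabla\psi(Tx_k+T\xi)-\nabla\psi(Tx_k)]\big),\qquad X_0\ni\xi\to0.$$
This gives
$$\|x_k^*|_{X_0}\|\le\|T\|\,\|T^{**}w_k\|+\varepsilon_k(1+\|T\|^2)\to0.$$
Thus (4.1) is strict, and (c) fails. □

**COROLLARY 4.2.** *On a separable space $X$, rule (4.1) is exact for all admissible $g$ and all $\varphi$ if and only if $X$ contains no copy of $\ell^1$. On each of $C[0,1]$, $L^1[0,1]$, and $L^\infty[0,1]$, it is strict for some linear surjection and some lower semicontinuous convex function.*

## 5. Second-order calculus with parameters

We now fix a linear surjection and allow the outer function to depend on an additional variable in a Hilbert space, which may be nonseparable. The construction uses a tree of paths. For metric trees that cover Banach spaces in this way, compare [9].

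**LEMMA 5.1.** *For every Banach space $V$, there are a nonempty closed subset $\Theta$ of the unit ball of a Hilbert space and a continuous mapping $F:\Theta\to V$ with the following property. For all $p\in\Theta$ and $v\in V$, there is $p'\in\Theta$ such that $F(p')=F(p)+v$ and $\|p'-p\|\le\|v\|$.*

**PROOF.** Consider all 1-Lipschitz paths $\gamma:[0,|\gamma|]\to V$ with $\gamma(0)=0$, where $|\gamma|\ge0$ is the duration. Take a Hilbert space with an orthonormal basis $(e_{i,\sigma})$ indexed by integers $i\ge1$ and paths $\sigma$. With $\Lambda(s):=\max\{0,1-|s-1|\}$, put
$$j(\gamma):=\sum_{i\ge1}4^{-i}\sum_{0\le m\le2^i|\gamma|}\Lambda(2^i|\gamma|-m)\,e_{i,\gamma|_{[0,m2^{-i}]}}.$$
Then $\|j(\gamma)\|\le1$. The mapping $s\mapsto(\Lambda(s-m))_m$ into $\ell^2$ is $\sqrt2$-Lipschitz. Hence
$$\|j(\gamma')-j(\gamma)\|\le|\gamma'|-|\gamma|\quad\text{if }\gamma'\text{ extends }\gamma.\tag{5.1}$$

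Let $\Theta:=\{j(\gamma)\mid|\gamma|\ge1\}$. For these paths, each inner sum has a coefficient of size at least $1/2$. Thus $\|j(\gamma)-j(\gamma')\|<4^{-i}/2$ implies that $\gamma$ and $\gamma'$ extend a common path, each by a duration at most $2^{1-i}$. Consequently $F(j(\gamma)):=\gamma(|\gamma|)$ is well defined and continuous on $\Theta$.

If $(j(\gamma_n))\subset\Theta$ is Cauchy, the same observation shows that $|\gamma_n|$ converges to some $s\ge1$ and that the paths eventually agree on each $[0,s']$ with $s'<s$. Since $V$ is complete, they determine a path $\gamma$ of duration $s$. By (5.1), $j(\gamma_n)\to j(\gamma)$, so $\Theta$ is closed. Finally, extending a path by a unit speed segment with displacement $v$ gives the required point $p'$. □

**THEOREM 5.2.** *For a bounded linear surjection $A:X\to Z$, the following are equivalent:*

(a) *$A^*(Z^*)$ is $w^*$-extensible in $X^*$;*

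(b) *for every Hilbert space $H$ and every lower semicontinuous $\varphi:Z\times H\to(-\infty,\infty]$, rule (4.1) is exact for $g(x,\zeta):=(Ax,\zeta)$.*

**PROOF.** Under (a), the range $A^*(Z^*)\times H^*$ of $g^*$ is $w^*$-extensible, which gives (b).

Suppose that (a) fails. Then there is a weak* null sequence $(u_n)\subset Z^{**}$ no subsequence of which is the image under $A^{**}$ of a weak* null sequence. Since $A^{**}$ is open, no subsequence is norm null, and we may normalize $\|u_n\|=1$. Choose $a_n\in Z^*$ with $\|a_n\|\le2$ and $u_n(a_n)=1$.

*Step 1: the function.* Apply Lemma 5.1 to each $V_n:=\ker u_n\subset Z^*$. Transform the $n$th set by $p\mapsto(1,p)/n$, and place the resulting sets $\Theta_n$ in mutually orthogonal subspaces of a Hilbert space $H_0$. Then $\Theta:=\{0\}\cup\bigcup_n\Theta_n$ is closed, and each $\Theta_n$ is open and closed in $\Theta$. We have continuous mappings $F:\Theta_n\to V_n$ such that
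$$\forall p\in\Theta_n\ \ \forall v\in V_n\ \ \exists p'\in\Theta_n:\quad F(p')=F(p)+v,\quad\|p'-p\|\le\|v\|/n.\tag{5.2}$$
Fix $\bar p_n\in\Theta_n$ with $F(\bar p_n)=0$. Note that $\bar p_n\to0$.

Take sets $D_1\subset D_2\subset\cdots$ such that $D_i$ is a maximal $2^{-i}$-separated subset of $\Theta\setminus\{0\}$. Their union $D$ is dense in $\Theta$. Put $\omega(p):=-1/i$ if $i$ is the first index with $p\in D_i$, and $\omega:=0$ on $\Theta\setminus D$. This function is lower semicontinuous. It is continuous at each point outside $D$ and has a strict downward jump at each point of $D$.

Let $H:=\mathbb R\times H_0$. For $p\in\Theta_n$, define
$$\varphi(z,t,p):=F(p)(z)+n\|F(p)\|^2+n^{-2}\sin(nt)\sin(na_n(z))+\omega(p).$$
Set $\varphi(z,t,0):=0$, and $\varphi:=\infty$ for $p\notin\Theta$. The sum of the first two terms is at least $-\|z\|^2/(4n)$. Hence $\varphi$ is lower semicontinuous, also at points with $p=0$. Its derivative with respect to $(z,t)$ is
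$$G(z,t,p)=\big(F(p)+n^{-1}\sin(nt)\cos(na_n(z))\,a_n,\ \ n^{-1}\cos(nt)\sin(na_n(z))\big)$$
for $p\in\Theta_n$, and $G(z,t,0)=0$. We claim that
$$\partial\varphi(z,t,p)=\{G(z,t,p)\}\times H_0\qquad\forall p\in\Theta.\tag{5.3}$$

The $(z,t)$-component of an $\varepsilon$-subgradient lies within $\varepsilon$ of $G$. Moreover, $G$ is norm continuous along convergent sequences on which $\varphi$ tends to its value at the limit. This is clear if the limit has $p\ne0$. At $p=0$, it holds because the term $n\|F(p)\|^2$ forces $F(p)\to0$. This proves "$\subset$".

If $p\in D$, the jump of $\omega$ makes every element of the right side of (5.3) a $0$-subgradient. Every other point of the domain is a limit of such points with convergence of the values of $\varphi$. For $p=0$, use points of $D\cap\Theta_n$ sufficiently close to $\bar p_n$. This proves "$\supset$".

*Step 2: the right side of (4.1).* On $\operatorname{gph}\partial\varphi$ near $((0,0,\bar p_n),0)$, the $Z^*$-component $v$ of the subgradient satisfies
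$$u_n(v)=n^{-1}\sin(nt)\cos(na_n(z))=t+o(|t|+\|z\|).$$
Thus $((0,1,0),-(u_n,0,0))$ is a $0$-normal at this point. Letting $n\to\infty$ gives $(0,1,0)\in\partial_N^2\varphi(0,0)(0)$. Hence $(0,1,0)$ belongs to the right side of (4.1) at the origin with $\bar v=0$ and $w=0$.

*Step 3: the left side of (4.1).* By (1.2), $\partial(\varphi\circ g)(x,t,p)=g^*\partial\varphi(Ax,t,p)$. Suppose that $(0,1,0)\in\partial_N^2(\varphi\circ g)(0,0)(0)$. Then there is a bounded sequence of $\varepsilon_k$-normals
$$\big((x_k^*,\tau_k,\pi_k),-(w_k,\sigma_k,\rho_k)\big)$$
at graph points over $(x_k,t_k,p_k)\to0$, with $\varepsilon_k\to0$, $\tau_k\to1$, $\sigma_k\to0$, and $w_k\to0$ weak* in $X^{**}$. In the following variations we keep the $H_0$-component of the subgradient fixed, as (5.3) permits.

If $p_k=0$, varying $t$ gives $\tau_k=O(\varepsilon_k)$. Thus $p_k\in\Theta_{n_k}$ for large $k$, and $n_k\to\infty$. Varying $p$ according to (5.2) gives
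$$\|(A^{**}w_k)|_{V_{n_k}}\|\le\|\pi_k\|/n_k+O(\varepsilon_k)\to0.$$
With $\lambda_k:=w_k(A^*a_{n_k})$, it follows that $\|A^{**}w_k-\lambda_ku_{n_k}\|\to0$. Varying $t$ gives
$$|\tau_k|\le|\lambda_k|+|\sigma_k|+O(\varepsilon_k),$$
so $\liminf|\lambda_k|\ge1$. Hence $w_k/\lambda_k$ is weak* null. Since $A^{**}$ is open, a norm null correction of this sequence is mapped by $A^{**}$ to $(u_{n_k})$. This contradicts the choice of $(u_n)$, and so (b) fails. □

To apply the theorem to Asplund spaces, we need a suitable weak* closed subspace of a dual. The next example uses the classical counting argument for almost disjoint families; compare [8].

**EXAMPLE 5.3.** There are a weakly compactly generated Asplund space $X$ and a closed subspace $K\subset X$ such that $K^\perp$ is not $w^*$-extensible in $X^*$.

**PROOF.** For each infinite $I\subset\mathbb N$, fix an uncountable family $\mathcal A_I$ of infinite subsets of $I$ with pairwise finite intersections. For $m\in\mathbb N$, let $\Sigma_{I,m}$ be the set of subsets of $\mathcal A_I$ with at most $m$ elements. With the topology of $\{0,1\}^{\mathcal A_I}$, it is a scattered Eberlein compactum.

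Let $\Sigma$ be the disjoint topological sum of these blocks, and put $X:=C_0(\Sigma)$. This space is weakly compactly generated and Asplund, with $X^*=\ell^1(\Sigma)$; see [4, Chapter 14]. Let $K$ be the closed span of the characteristic functions of all sets $\{s\in\Sigma_{I,m}\mid\gamma\in s\}$, where $\gamma\in\mathcal A_I$. Put
$$\nu_n(s):=\#\{\gamma\in s\mid n\in\gamma\},\qquad f_n:=\min\{1,\nu_n\}\in\ell^\infty(\Sigma).$$

Let $\mu\in K^\perp$. On each block, interchanging absolutely convergent sums gives $\sum_s\mu(s)\nu_n(s)=0$. On $\Sigma_{I,m}$, the functions $f_n-\nu_n$ are bounded by $m$ and eventually vanish at each point. Dominated convergence, first within each block and then over the blocks, gives $f_n(\mu)\to0$. Thus $(f_n|_{K^\perp})$ is weak* null.

Suppose that its subsequence indexed by $I$ has weak* null extensions $\tilde f_n\in\ell^\infty(\Sigma)$. The functions $d_n:=f_n-\tilde f_n$ are bounded by a constant $C$ and annihilate $K^\perp$. Work in a block $\Sigma_{I,m}$ with $m>2C$. The unit mass at $s$ minus the sum of the unit masses at $\{\gamma\}$, $\gamma\in s$, belongs to $K^\perp$. Hence
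$$d_n(s)=\sum_{\gamma\in s}d_n(\{\gamma\}).$$
For each $\gamma\in\mathcal A_I$, there is $n\in\gamma$ with $d_n(\{\gamma\})>1/2$. One index $n$ serves uncountably many $\gamma$. Taking $m$ of them as $s$ gives $d_n(s)>m/2>C$, a contradiction. □

**COROLLARY 5.4.** *There is a weakly compactly generated Asplund space on which (4.1) is strict for some linear surjection $g$ and some lower semicontinuous function $\varphi$. In particular, separability of the kernel cannot be omitted from Theorem 4.1(b).*

**PROOF.** Apply Theorem 5.2 to the quotient mapping $X\to X/K$ from Example 5.3. The resulting domain $X\times H$ is weakly compactly generated and Asplund, and so it contains no copy of $\ell^1$. □

**REMARK 5.5.** We do not know whether the additional Hilbert space variable can be omitted from Theorem 5.2.
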